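# The optimal constant in the $L^2_T$-error bound for time-limited balanced truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-limited balanced truncation reduces the order of a linear system with the aim of being accurate on a finite interval $[0,T]$. Redmann bounded its $L^2_T$-error by twice the sum of the distinct truncated singular values, multiplied by a computable factor $c_T>1$ that comes from Gronwall's lemma. We characterize the smallest function of $c_T$ that can replace this factor for all asymptotically stable minimal systems, with any number of states, inputs and outputs. It is given by an extremal problem for products of reflections. It follows that $c_T$ itself is optimal if and only if $c_T\le 2$. For $c_T>2$ we prove the bound with an explicit smaller factor. However, no valid factor lies below $\frac{4}{3\sqrt3}c_T\approx0.77\,c_T$, and this value is asymptotically exact as $c_T\to\infty$.

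## 1. Introduction

Linear systems of high order, such as semi-discretized partial differential equations, are expensive to simulate. Model order reduction replaces them by small systems with nearly the same input-output behavior. An a priori error bound shows how large the small system has to be, so it matters how much such a bound gives away.

We consider the real system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=0,\qquad y(t)=Cx(t),\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is Hurwitz and $u$ belongs to $L^2_T:=L^2(0,T)$ for a fixed $T>0$. We always assume that (1.1) is reachable and observable. Then the time-limited Gramians
$$P_T=\int_0^Te^{At}BB^\top e^{A^\top t}dt,\qquad Q_T=\int_0^Te^{A^\top t}C^\top Ce^{At}dt$$
are positive definite.

Time-limited balanced truncation (BT), due to Gawronski and Juang [6], chooses coordinates in which $P_T=Q_T=\Sigma_T=\operatorname{diag}(\sigma_{T,1},\dots,\sigma_{T,n})$ with nonincreasing entries, and keeps the first $r$ states. We assume $1\le r<n$ and $\sigma_{T,r}>\sigma_{T,r+1}$. Then the output $y_r$ of the reduced order model (ROM) does not depend on the choice of balanced coordinates. Let $\tilde\sigma_1,\dots,\tilde\sigma_\kappa$ be the distinct values among $\sigma_{T,r+1},\dots,\sigma_{T,n}$, and set $s_r:=\tilde\sigma_1+\dots+\tilde\sigma_\kappa$.

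For unrestricted BT, that is $T=\infty$, the $\mathcal H_\infty$-error is at most $2s_r$ [4, 7], see also [1]. The constant $2$ is optimal. Classes of systems with equality, and related lower bounds, are studied in [12, 16]. An a posteriori refinement on finite intervals is given in [10].

For time-limited BT, bounds of $\mathcal H_2$-type were obtained in [13, 15], and a modified method with an $\mathcal H_\infty$-bound was proposed in [8]. The closest work to ours is that of Redmann [14, Corollary 2.3], who proved
$$\|y-y_r\|_{L^2_T}\le2c_Ts_r\|u\|_{L^2_T},\qquad c_T=e^{k_TT/2},\tag{1.2}$$
where, with the spectral norm,
$$k_T=\max\big\{\|Ce^{AT}Q_T^{-1/2}\|^2,\ \|B^\top e^{A^\top T}P_T^{-1/2}\|^2\big\}.$$

The factor $c_T$ arises from two applications of Gronwall's lemma, and one might expect it to be far too large. To measure this, we define for $c>1$
$$\gamma(c):=\sup\frac{\|y-y_r\|_{L^2_T}}{2s_r\|u\|_{L^2_T}}.$$
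The supremum is over all systems (1.1) of any dimensions with $c_T\le c$, all orders $r$ as above and all $u\ne0$. Thus (1.2) says that $\gamma(c)\le c$. Our main result, Theorem 3.4, is an exact variational formula for $\gamma$. It implies
$$\gamma(c)=c\iff c\le2,\qquad\qquad\frac4{3\sqrt3}\,c\ \le\ \gamma(c)\ \le\ \frac4{3\sqrt3}\,c+2\sqrt c.$$

The systems that give the lower bounds have many inputs and outputs, and they satisfy $\kappa=1$. For $\kappa=1$, the finer estimate [14, Theorem 2.2] coincides with (1.2), so the lower bounds apply to it as well. We end the paper with two explicit examples and some numerical values.

## 2. Reduced system and an improved error bound

We write $|\cdot|$ for the Euclidean norm, $\Pi_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$, and $\preceq$ for the semidefinite order. From now on, $c>1$ is fixed and $k:=\frac2T\log c$. We have $AP_T+P_TA^\top+BB^\top=e^{AT}BB^\top e^{A^\top T}$, and likewise for $Q_T$. Hence $c_T\le c$ is equivalent to
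$$AP_T+P_TA^\top+BB^\top\preceq kP_T,\qquad A^\top Q_T+Q_TA+C^\top C\preceq kQ_T.\tag{2.1}$$

In this section, $(A,B,C)$ is balanced and satisfies (2.1), and we put $\tilde A:=A-\frac k2I$. The ROM is
$$\dot x_r=A_{11}x_r+B_1u,\qquad x_r(0)=0,\qquad y_r=C_1x_r,$$
where $A_{11},B_1,C_1$ are the blocks that belong to the first $r$ states.

The proof in [14] removes one singular value at a time. We cannot proceed in this way, because we need more than (2.1), and the leading blocks of $\Sigma_T$ need not be the time-limited Gramians of the intermediate ROMs. Instead, we merge all truncated values into one. We use generalized Gramians in the spirit of [9], together with the convex invertible cone structure of Lyapunov inequalities studied in [2, 3].

**Lemma 2.1.** *There is a diagonal matrix $\Lambda\succeq\Sigma_T$ whose last $n-r$ diagonal entries all equal $s_r$ and which satisfies*
$$\tilde A\Lambda+\Lambda\tilde A^\top+BB^\top\preceq0,\qquad\tilde A^\top\Lambda+\Lambda\tilde A+C^\top C\preceq0.$$

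*Proof.* Let
$$q(z)=\prod_{i=1}^\kappa\frac{z-\tilde\sigma_i}{z+\tilde\sigma_i},\qquad f=s_r\frac{1+q}{1-q}.$$
Then $f(\tilde\sigma_i)=s_r$. Since $q(-z)=1/q(z)$, the function $f$ is odd. Since $|q|<1$ in the open right half-plane, $f$ has positive real part there. Finally, $q(z)=1-2s_r/z+O(z^{-2})$ gives $f(z)/z\to1$ as $z\to\infty$.

By Foster's theorem [5], an odd real rational function with positive real part in the right half-plane is a finite nonnegative combination of $z$ and of functions $z/(z^2+\omega^2)$ with $\omega\ge0$. Hence
$$f(z)=z+\sum_l\alpha_l\,(z+\omega_l^2z^{-1})^{-1},\qquad\alpha_l>0.$$

Consider the set of all $Z\succ0$ with $\tilde AZ+Z\tilde A^\top\preceq0$ and $\tilde A^\top Z+Z\tilde A\preceq0$. It is closed under sums, positive multiples and inversion, and it contains $\Sigma_T$. So for $\Lambda:=f(\Sigma_T)$, the difference $\Lambda-\Sigma_T$ is zero or belongs to this set. Adding (2.1) proves the claim. ∎

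We now introduce the extremal problem. A *configuration* consists of vectors $a,b$ of norm at most one and unit vectors $X_1,\dots,X_N$ in a finite-dimensional Euclidean space. We set
$$R_j=I-2X_jX_j^\top,\qquad\mathcal P_j=\operatorname{span}\{X_1,\dots,X_j\},\qquad\mathcal F_j=\operatorname{span}\{X_j,\dots,X_N\}.$$
The *value* of the configuration is
$$\tfrac12\langle b,(I-R_N\cdots R_1)a\rangle.$$
The configuration is called *$\varepsilon$-admissible* if
$$|\Pi_{\mathcal F_j}a|\;|\Pi_{\mathcal P_j}b|\le\varepsilon\qquad\text{for }j=1,\dots,N.\tag{2.2}$$
Let $\Phi(\varepsilon)\in[0,1]$ be the supremum of the values of all $\varepsilon$-admissible configurations.

**Lemma 2.2.** *If $c_T\le c$, then $\|y-y_r\|_{L^2_T}\le2c\,\Phi(1/c)\,s_r\|u\|_{L^2_T}$.*

*Proof.* After dividing $B$ and $C$ by $\sqrt{s_r}$, we can assume $s_r=1$. It suffices to estimate $\langle v,y-y_r\rangle_{L^2_T}$ for continuous functions $u,v$ of norm one.

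By Lemma 2.1, we can append columns to $B$ and rows to $C$ such that the resulting matrices satisfy $\tilde A\Lambda+\Lambda\tilde A^\top=-\hat B\hat B^\top$ and $\tilde A^\top\Lambda+\Lambda\tilde A=-\hat C^\top\hat C$. Therefore,
$$\Lambda=\int_0^\infty e^{\tilde At}\hat B\hat B^\top e^{\tilde A^\top t}dt=\int_0^\infty e^{\tilde A^\top t}\hat C^\top\hat Ce^{\tilde At}dt.\tag{2.3}$$
Define $\tilde u=e^{-kt/2}u$ and $\tilde v=e^{-k(T-t)/2}v$. We extend both by zero to the appended components and to $t\notin[0,T]$. Further, let $\tilde x=e^{-kt/2}x$ and $\tilde x_r=e^{-kt/2}(x_r,0)$. Then $\dot{\tilde x}=\tilde A\tilde x+\hat B\tilde u$ and
$$\langle v,y-y_r\rangle_{L^2_T}=c\,\langle\tilde v,\hat C(\tilde x-\tilde x_r)\rangle_{L^2_T}.\tag{2.4}$$

*Step 1: truncation as a limit of resets.* Take a uniform grid of step size $\Delta$ in $[0,T]$. Let $\xi$ start at zero and follow the same equation as $\tilde x$, except that at each grid point the coordinates $r+1,\dots,n$ are set to zero, one after another. Let $\Pi$ be the projection onto the first $r$ coordinates. The values $\xi^l$ after the resets at time $l\Delta$ obey
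$$\xi^{l+1}=\xi^l+\Delta\,\Pi\big(\tilde A\xi^l+\hat B\tilde u(l\Delta)\big)+o(\Delta)(1+|\xi^l|).$$
This is a consistent one-step scheme for $\tilde x_r$. So $\xi\to\tilde x_r$ uniformly as $\Delta\to0$, and it suffices to bound the right side of (2.4) with $\xi$ in place of $\tilde x_r$.

*Step 2: a configuration.* Number the resets $j=1,\dots,N$ in order. Reset $j$ takes place at time $t_j$ and subtracts $\eta_je_{i_j}$ from the state, where $i_j>r$. In $L^2(\mathbb R)$, define
$$X_j(t)=\hat B^\top e^{\tilde A^\top(t_j-t)}e_{i_j}\mathbf 1_{t\le t_j},\qquad Y_j(t)=\hat Ce^{\tilde A(t-t_j)}e_{i_j}\mathbf 1_{t\ge t_j}.$$
From (2.3) and $\Lambda e_{i_j}=e_{i_j}$ we obtain
$$\langle X_j,X_l\rangle=\langle Y_j,Y_l\rangle=e_{i_j}^\top e^{\tilde A(t_j-t_l)}e_{i_l}\qquad(l\le j).$$
So these are unit vectors, and $Y_j\mapsto X_j$ extends to an isometry between their spans. Let $a$ be the projection of $\tilde u$ onto the span of the $X_j$. Let $b$ be the image under the isometry of the projection of $\tilde v$ onto the span of the $Y_j$. Then $|a|,|b|\le1$.

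Variation of constants gives $\hat C(\tilde x-\xi)=\sum_j\eta_jY_j$ almost everywhere on $[0,T]$, and
$$\eta_j=\Big\langle X_j,\ a-\sum_{l<j}\eta_lX_l\Big\rangle.$$
Since $I-X_jX_j^\top=\frac12(I+R_j)$, it follows that
$$\langle\tilde v,\hat C(\tilde x-\xi)\rangle=\Big\langle b,\sum_j\eta_jX_j\Big\rangle=\Big\langle b,\ a-\frac{I+R_N}2\cdots\frac{I+R_1}2\,a\Big\rangle.\tag{2.5}$$

*Step 3: admissibility.* Let $X\in\mathcal F_j$. On $(-\infty,t_j]$ we have $X(t)=\hat B^\top e^{\tilde A^\top(t_j-t)}\zeta$ for some $\zeta\in\mathbb R^n$. By (2.3), the squared norm of $X$ on this half-line is $\zeta^\top\Lambda\zeta$. Moreover,
$$\Big|\int_0^{t_j}X^\top\tilde u\,dt\Big|=e^{-kt_j/2}\Big|\int_0^{t_j}\zeta^\top e^{A(t_j-t)}Bu\,dt\Big|\le e^{-kt_j/2}(\zeta^\top P_T\zeta)^{1/2}\|u\|_{L^2(0,t_j)}.$$
Here we used the definition of $P_T$, and not only (2.1). With $P_T\preceq\Lambda$ we get
$$|\langle X,\tilde u\rangle|\le e^{-kt_j/2}\big(\|X\|_{L^2(-\infty,t_j)}\|u\|_{L^2(0,t_j)}+\|X\|_{L^2(t_j,\infty)}\|u\|_{L^2(t_j,T)}\big)\le e^{-kt_j/2}\|X\|.$$
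Thus $|\Pi_{\mathcal F_j}a|\le e^{-kt_j/2}$.

Similarly, any $Y\in\operatorname{span}\{Y_1,\dots,Y_j\}$ has the form $\hat Ce^{\tilde A(t-t_j)}\zeta$ on $[t_j,\infty)$, and
$$\int_{t_j}^TY^\top\tilde v\,dt=e^{-k(T-t_j)/2}\int_{t_j}^Tv^\top Ce^{A(t-t_j)}\zeta\,dt.$$
The same argument with $Q_T\preceq\Lambda$ yields $|\Pi_{\mathcal P_j}b|\le e^{-k(T-t_j)/2}$. So (2.2) holds with $\varepsilon=e^{-kT/2}=1/c$.

Condition (2.2) is inherited by every subsequence of $X_1,\dots,X_N$. Expanding the product shows that (2.5) is twice the average of the values of all $2^N$ subsequences. Hence it is at most $2\Phi(1/c)$. ∎

To estimate $\Phi$, we define for $\delta\in[0,1]$
$$\varphi(\delta):=\max\{\sin\omega\,\sin(2\omega+\psi):\ \omega\in\mathbb R,\ |\psi|\le2\arcsin\delta\}.\tag{2.6}$$

**Lemma 2.3.** *For $0<\varepsilon<1$ we have $\varphi(\varepsilon)\le\Phi(\varepsilon)\le\varphi(\sqrt\varepsilon)$. Moreover, $\Phi(\varepsilon)=1$ if and only if $\varepsilon\ge\frac12$.*

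*Proof.* We first show that $\varphi(\delta)$ is the largest value of a configuration $(a,b,X,Y)$ with two reflections that satisfies
$$|\langle Y,a\rangle|\le\delta,\qquad|\langle X,b\rangle|\le\delta.\tag{2.7}$$
We can project $a$ and $b$ onto a plane containing $X$ and $Y$. Identify this plane with $\mathbb C$ such that $X=1$, $Y=e^{i\omega}$ and $a=\zeta e^{i\omega}$. The product of the two reflections is multiplication by $e^{2i\omega}$. So the value is
$$\sin\omega\;\operatorname{Im}(\bar b\zeta e^{2i\omega}).$$
The constraints say that $b$ and $\zeta$ lie in $\{z:|z|\le1,\ |\operatorname{Re}z|\le\delta\}$. This set is the convex hull of the points $\pm ie^{i\alpha}$ with $|\alpha|\le\arcsin\delta$. By bilinearity, the maximum is attained at such points. There, $\bar b\zeta$ ranges over $\pm e^{i\psi}$ with $|\psi|\le2\arcsin\delta$. The sign is absorbed by $\omega\mapsto\omega+\pi$, and we arrive at (2.6).

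For $\delta=\varepsilon$, condition (2.7) implies (2.2). This proves the lower estimate.

For the upper estimate, take any $\varepsilon$-admissible configuration and set $\mathcal P_0=\mathcal F_{N+1}=\{0\}$. Let $j\in\{0,\dots,N\}$ be the largest index with $|\Pi_{\mathcal P_j}b|\le\sqrt\varepsilon$. Then $|\Pi_{\mathcal F_{j+1}}a|\le\sqrt\varepsilon$ by (2.2). Put
$$a'=R_j\cdots R_1a,\qquad b'=R_{j+1}\cdots R_Nb.$$
We have $|a'|=|a|$ and $a-a'\in\mathcal P_j$. So the reflection with normal $X=(a-a')/|a-a'|\in\mathcal P_j$ maps $a$ to $a'$. If $a'=a$, we instead take $X$ orthogonal to $a$ and $b$, enlarging the space if necessary. We obtain $Y$ from $b$ and $b'$ in the same way. Then $(a,b,X,Y)$ satisfies (2.7) with $\delta=\sqrt\varepsilon$. Its value is $\frac12(\langle b,a\rangle-\langle b',a'\rangle)$, which is the value of the original configuration.

Next, $\varphi(\delta)=1$ requires $|\sin\omega|=1$ and then $|\sin\psi|=1$, so that $\delta\ge1/\sqrt2$. Hence $\Phi(\varepsilon)<1$ for $\varepsilon<\frac12$.

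Finally, consider in $\mathbb R^N$ the configuration
$$X_j=e_j,\qquad b=N^{-1/2}(1,\dots,1)^\top,\qquad a=\tfrac N{N+1}\,b.\tag{2.8}$$
The left side of (2.2) equals $\sqrt{j(N+1-j)}/(N+1)\le\frac12$. The value is $N/(N+1)$, which tends to one. ∎

## 3. Optimality of the error bound

We now turn any admissible configuration into a system. The idea is to send a signal through an amplifying delay line, in which deleting a single state reflects the signal. Further states, inputs and outputs are then added so that time-limited BT deletes exactly the intended states, while $c_T$ stays below $c$.

The delay lines are the Laguerre chains of Appendix A, which depend on a large parameter $\nu$. A quantity is called *negligible* if its norm is $O(e^{-\delta\nu})$ for some $\delta>0$.

For a Hurwitz matrix $A$, let $\mathcal L_A(M)=\int_0^Te^{At}Me^{A^\top t}dt$. If $P=\mathcal L_A(M)$, then $AP+PA^\top+M=e^{AT}Me^{A^\top T}$. So $\mathcal L_A$ is a bijection on symmetric matrices, and
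$$\mathcal L_A^{-1}(P)=-\sum_{l\ge0}e^{lAT}(AP+PA^\top)e^{lA^\top T}.\tag{3.1}$$

Given a vector $g$, we call $P$ *attainable for $(A,g)$* if $M=\mathcal L_A^{-1}(P)$ satisfies
$$M\succ gg^\top,\qquad AP+PA^\top+M\prec kP.\tag{3.2}$$
This notion is invariant under state space transformations. Suppose that $P$ is attainable for $(A,g)$ and $Q$ is attainable for $(A^\top,h)$. Take $B=[\,g\ \ (M-gg^\top)^{1/2}\,]$ and define $C$ analogously, with first row $h^\top$. The result is a system (1.1) with $P_T=P$, $Q_T=Q$ and $c_T<c$.

We call a Hurwitz matrix $A'$ *fast* if
$$\|e^{A'T}\|^2<k\int_0^Te^{-2\|A'\|t}dt.$$
In this case $e^{A'T}e^{A'^\top T}\prec k\mathcal L_{A'}(I)$, and $A'^\top$ is fast as well. The first lemma says that fast states which are driven by a given system can be made arbitrarily easy to reach.

**Lemma 3.1.** *Let $P$ be attainable for $(A,g)$, let $A'$ be fast, and let $K$ and $g'$ be arbitrary. For all large $\rho$, the matrix $\hat P=\operatorname{diag}(P,\rho\mathcal L_{A'}(I))$ is attainable for*
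$$\hat A=\begin{bmatrix}A&0\\K&A'\end{bmatrix},\qquad\hat g=\begin{bmatrix}g\\g'\end{bmatrix}.$$

*Proof.* By block triangularity,
$$\hat M:=\mathcal L_{\hat A}^{-1}(\hat P)=\mathcal L_{\hat A}^{-1}(\operatorname{diag}(P,0))+\rho\operatorname{diag}(0,I),$$
and the upper left block of $\hat M$ is $\mathcal L_A^{-1}(P)$. Consider the matrices $\hat M-\hat g\hat g^\top$ and $k\hat P-e^{\hat AT}\hat Me^{\hat A^\top T}$. Each has the form $Z_0+\rho\operatorname{diag}(0,Z_1)$, where $Z_0$ and $Z_1$ do not depend on $\rho$, and where $Z_1$ and the upper left block of $Z_0$ are positive definite. By the Schur complement criterion, both matrices are positive definite for large $\rho$. ∎

The second lemma shows that Gramians with a decreasing weight can be realized by placing delay lines in front of the system.

**Lemma 3.2.** *Let $A$ be Hurwitz, and let $W$ be a continuous, nonincreasing, symmetric matrix function on $[0,T]$ with $W(T)\succ gg^\top$. Suppose that*
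$$P=\int_0^Te^{At}W(t)e^{A^\top t}dt\qquad\text{satisfies}\qquad AP+PA^\top+W(0)\prec kP.$$
*Then there are a fast matrix $A'$ and matrices $K,P'$ such that $\operatorname{diag}(P',P)$ is attainable for*
$$\left(\begin{bmatrix}A'&0\\K&A\end{bmatrix},\begin{bmatrix}0\\g\end{bmatrix}\right).$$

*Proof.* We approximate $W$ uniformly by a step function
$$W^\sharp(t)=W(T)+\sum_{i=1}^pg_ig_i^\top\mathbf 1_{t<\tau_i},\qquad0<\tau_i<T,\qquad W^\sharp(0)=W(0).$$
Let $P^\sharp$ be the integral that defines $P$, with $W^\sharp$ in place of $W$. Let $(J_i,\beta_i)$ be the Laguerre chain of length $m_i=\lceil\nu(T-\tau_i)/2\rceil$, and set
$$A'=\operatorname{diag}(J_1,\dots,J_p),\qquad K_0=-[\,g_1\beta_1^\top\ \cdots\ g_p\beta_p^\top\,],\qquad\hat A=\begin{bmatrix}A'&0\\K_0&A\end{bmatrix}.$$
By Lemma A.1, $A'$ is fast for large $\nu$, and $\|\hat A\|=O(\nu^2)$.

Let $\hat g_i$ be the vector with $\beta_i$ in the block of the $i$th chain, $g_i$ in the last block, and zeros elsewhere. Put
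$$M_0=\sum_i\hat g_i\hat g_i^\top+\operatorname{diag}(0,W(T)).$$
Since $J_i+J_i^\top=-\beta_i\beta_i^\top$, we have
$$\hat A\operatorname{diag}(I,P)+\operatorname{diag}(I,P)\hat A^\top+M_0=\operatorname{diag}\big(0,\ AP+PA^\top+W(0)\big).\tag{3.3}$$

The nonzero blocks of $e^{\hat At}\hat g_i$ are the Laguerre functions $\ell_1,\dots,\ell_{m_i}$ and a function $f_i$ with Laplace transform
$$\hat f_i(z)=\theta(z)^{m_i}(zI-A)^{-1}g_i,\qquad\theta(z)=\frac{z-\nu}{z+\nu}.$$
For $l\le m_i$, the product $\hat\ell_l(-z)\hat f_i(z)$ is analytic in the closed right half-plane and is $O(z^{-2})$. Hence $\int_0^\infty\ell_lf_i\,dt=0$.

By Lemma A.1(i), the functions $\ell_1,\dots,\ell_{m_i}$ are negligible in $L^2(T,\infty)$. By Lemma A.1(iii) and dominated convergence, $(-1)^{m_i}f_i$ converges in $L^2(0,\infty)$ to $e^{At}g_i$ delayed by $T-\tau_i$. Consequently,
$$\mathcal L_{\hat A}(M_0)=\operatorname{diag}(I,P_\nu)+\text{negligible},\qquad P_\nu\to P^\sharp\quad(\nu\to\infty).$$

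Choose $\alpha=\alpha(\nu)>0$ so small that $\alpha$ and $\alpha\mathcal L_{\hat A}(I)$ are negligible. Let $S_\nu$ be the Schur complement of the upper left block in $\mathcal L_{\hat A}(M_0+\alpha I)$. Then $S_\nu-P_\nu$ is negligible. We set
$$E=\mathcal L_A^{-1}(P-S_\nu),\qquad\hat M=M_0+\alpha I+\operatorname{diag}(0,E),\qquad\hat P=\mathcal L_{\hat A}(\hat M).$$
The term with $E$ adds $\operatorname{diag}(0,P-S_\nu)$ to the Gramian. Hence $\hat P-\operatorname{diag}(I,P)$ is negligible, and the Schur complement in $\hat P$ is exactly $P$.

We can make $E$ as small as we wish by first choosing $W^\sharp$ and then $\nu$. Then $\hat M\succ\operatorname{diag}(0,gg^\top)$, and (3.3) gives $\hat A\hat P+\hat P\hat A^\top+\hat M\prec k\hat P$. So $\hat P$ is attainable.

Finally, the transformation
$$\begin{bmatrix}I&0\\-\hat P_{21}\hat P_{11}^{-1}&I\end{bmatrix}$$
takes $\hat P$ to $\operatorname{diag}(\hat P_{11},P)$. It fixes the vector $(0,g)$ and changes only the lower left block of $\hat A$. ∎

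With these two tools we can carry out the construction.

**Lemma 3.3.** *Let a $1/c$-admissible configuration with $N$ reflections and value $\mu>0$ be given, and let $\mu'<\mu$. Then there are a system (1.1) and a control $u\neq0$ with the following properties. We have $c_T<c$, the smallest time-limited singular value is $1$ and has multiplicity $N$, and for $r=n-N$,*
$$\|y-y_r\|_{L^2_T}\ge2c\,\mu'\,\|u\|_{L^2_T}.$$

*Proof.* *Step 1: preparation.* The following changes alter the value $\mu$ arbitrarily little.

First, replace $X_j$ by $(\sqrt{1-\alpha^2}X_j,\alpha e_j)$ for a small $\alpha>0$, and replace $a,b$ by $(a,0),(b,0)$. This does not increase the projections in (2.2). So we can assume that $X_1,\dots,X_N\in\mathbb R^d$ are linearly independent.

Next, let $t_j$ be the largest $t\in[0,T]$ with $|\Pi_{\mathcal F_j}a|^2\le e^{-kt}$. The $t_j$ are nondecreasing, and (2.2) gives $|\Pi_{\mathcal P_j}b|^2\le e^{-k(T-t_j)}$. We shrink $a$ and $b$ slightly and then perturb the $t_j$. In this way we achieve $0<t_1<\dots<t_N<T$ and
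$$|\Pi_{\mathcal F_j}a|^2<e^{-kt_j},\qquad|\Pi_{\mathcal P_j}b|^2<e^{-k(T-t_j)}.\tag{3.4}$$

*Step 2: the central delay line.* Fix $\lambda\in(0,1)$ and put
$$k_0=\lambda^2k,\qquad k_1=\lambda k,\qquad m=\lfloor\lambda\nu T/2\rfloor,\qquad i_j=\lfloor\lambda\nu t_j/2\rfloor.$$
For large $\nu$ we have $0<i_1<\dots<i_N<m$. With the chain $(J,\beta)$ of length $m$, let
$$A_c=J\otimes I_d+\tfrac{k_0}2I,\qquad g=\beta\otimes a,\qquad h=\beta\otimes b.$$
For states $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^d$, we define
$$\mathcal U=\{x:\ x_i\in\operatorname{span}\{X_j:i_j\ge i\}\text{ for all }i\},$$
$$\mathcal V=\{x:\ x_i\in\operatorname{span}\{X_j:i_j\le i\}\text{ for all }i\}.$$
By linear independence, $\mathcal N:=\mathcal U\cap\mathcal V$ is spanned by the $N$ vectors $e_{i_j}\otimes X_j$.

Choose an orthonormal basis $\phi_1,\dots,\phi_d$ of $\mathbb R^d$ with $\mathcal F_j=\operatorname{span}\{\phi_j,\dots,\phi_N\}$ for $j\le N$. Then $J\otimes I_d$ is a direct sum of $d$ chains, and
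$$\mathcal U=\operatorname{span}\{e_i\otimes\phi_j:\ j\le N,\ i\le i_j\}$$
consists of initial pieces of these chains. Hence $\mathcal U^\perp$ is $A_c$-invariant. By Lemma A.1(ii), the restriction of $A_c$ to $\mathcal U^\perp$ is fast for large $\nu$.

Let $\bar A$ be the compression of $A_c$ to $\mathcal U$, and let $\bar B=\Pi_{\mathcal U}(\beta\otimes I_d)$. Then
$$\bar A+\bar A^\top=k_0I-\bar B\bar B^\top,\qquad\Pi_{\mathcal U}g=\bar Ba,\tag{3.5}$$
and row $(i,j)$ of $e^{\bar At}\bar B$ is $e^{k_0t/2}\ell_i(t)\phi_j^\top$.

*Step 3: a weight.* We construct a continuous nonincreasing $d\times d$ matrix function $\Omega$ on $[0,T]$, independent of $\nu$, such that $\Omega(0)=I$, $\Omega\succeq aa^\top$ and
$$\text{the compression of }\Omega(t)\text{ to }\mathcal F_j\text{ is }e^{-k_1t}I\quad\text{for }t\le t_j.\tag{3.6}$$
Set $t_0=0$, and suppose that $\Omega$ is defined up to $t_{j-1}$. Let $V=[\phi_j\ \cdots\ \phi_N]$ and $S=\Omega(t_{j-1})-aa^\top\succeq0$. By (3.4),
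$$V^\top SV=e^{-k_1t_{j-1}}I-V^\top aa^\top V\succ(e^{-k_1t_{j-1}}-e^{-k_1t_j})I.$$
With $H=SV(V^\top SV)^{-1}$, define
$$\Omega(t)=\Omega(t_{j-1})-(e^{-k_1t_{j-1}}-e^{-k_1t})HH^\top,\qquad t\in[t_{j-1},t_j].$$
The identity $V^\top H=I$ gives (3.6). The inequality $S\succeq H(V^\top SV)H^\top$ gives $\Omega(t)\succeq aa^\top$. After $t_N$, we keep $\Omega$ constant.

Now let $W_0(t)=\bar B\Omega(t)\bar B^\top+(k_1-k_0)e^{-k_1t}I$. We claim that
$$\int_0^Te^{\bar At}W_0(t)e^{\bar A^\top t}dt=I+\text{negligible}.\tag{3.7}$$
If $\Omega(t)$ is replaced by $e^{-k_1t}I$, then by (3.5) the integrand becomes $-\frac d{dt}\big(e^{-k_1t}e^{\bar At}e^{\bar A^\top t}\big)$. In that case (3.7) holds, because $e^{\bar AT}$ is negligible. By (3.6), the replacement changes the entry with indices $(i,j)$ and $(i',j')$, where $j\le j'$, by at most
$$e^{k_0T}\int_{t_j}^T|\ell_i\ell_{i'}|\,dt.$$
Since $2i/\nu\le\lambda t_j$, these changes are uniformly negligible by Lemma A.1(i). There are $O(\nu^2)$ entries, so (3.7) follows.

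By (3.1), $\|\mathcal L_{\bar A}^{-1}\|=O(\nu^2)$. So we can add a negligible constant matrix to $W_0$ and obtain a weight $W$ for which the integral in (3.7) is exactly $I$. For large $\nu$,
$$W(T)\succ\bar Baa^\top\bar B^\top,\qquad\bar A+\bar A^\top+W(0)=k_1I+\text{negligible}\prec kI.$$
Thus Lemma 3.2 applies to $(\bar A,\Pi_{\mathcal U}g)$ with $P=I$.

Reversing the order of the sections turns $J^\top$ into $J$. Using the second inequality in (3.4), Steps 2 and 3 therefore also hold for $(A_c^\top,h,\mathcal V)$ in place of $(A_c,g,\mathcal U)$.

*Step 4: the full system.* Let $(A',K')$ and $(A''^\top,K''^\top)$ be the matrices from these two applications of Lemma 3.2. We regard $K'$ and $K''^\top$ as maps into the whole central state space, and set
$$A=\begin{bmatrix}A'&0&0\\K'&A_c&0\\0&K''&A''\end{bmatrix}.$$
We apply Lemma 3.1 twice, first to append $\mathcal U^\perp$ and then to append the third block. For $A^\top$, we append $\mathcal V^\perp$ and then the first block. This shows that, for all large $\rho$, matrices of the form
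$$P=\operatorname{diag}(P',P_c,\rho P''),\qquad Q=\operatorname{diag}(\rho Q',Q_c,Q'')$$
are attainable for $(A,(0,g,0))$ and $(A^\top,(0,h,0))$, respectively. The six matrices $P',P_c,P'',Q',Q_c,Q''$ are positive definite and independent of $\rho$. Moreover,
$$P_c\succeq I,\quad\ker(P_c-I)=\mathcal U,\qquad Q_c\succeq I,\quad\ker(Q_c-I)=\mathcal V.$$
As explained after (3.2), we obtain a system with $P_T=P$, $Q_T=Q$ and $c_T<c$.

Since $Q_c\succeq I\succeq P_c^{-1}$, all eigenvalues of $P_cQ_c$ are at least $1$. The eigenspace for the eigenvalue $1$ is $\ker(Q_c-P_c^{-1})=\mathcal N$. For large $\rho$, the outer blocks of $PQ$ only have eigenvalues greater than $1$. So the smallest singular value is $1$, with multiplicity $N$.

Both $P$ and $Q$ act as the identity on $\mathcal N$, so balancing can be carried out on $\mathcal N^\perp$ alone. Hence the ROM of order $n-N$ is equivalent to the orthogonal compression of the system to $\mathcal N^\perp$.

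*Step 5: the error.* We use only the first input and the first output. By block triangularity, this channel depends only on $(A_c,g,h^\top)$ in the full model, and only on its compression in the ROM.

After multiplying all signals by $e^{-k_0t/2}$, the full channel is the $\mathbb R^d$-valued chain (A.1) with $w_0=a\,e^{-k_0t/2}u$ and output $b^\top(w_0-w_m)$. Each section has the transfer function $\theta I$. In the ROM, the state of section $i_j$ is restricted to $X_j^\perp$. That section then has the transfer function
$$\theta(I-X_jX_j^\top)+X_jX_j^\top=\theta G_j,\qquad G_j:=I-(1-\theta^{-1})X_jX_j^\top.$$
So the transfer function of the weighted error is
$$\theta^m\,b^\top(G_N\cdots G_1-I)\,a.$$
It is bounded by $2$ on the imaginary axis.

As $\nu\to\infty$, we have $\theta(i\omega)\to-1$ and thus $G_j(i\omega)\to R_j$. By Lemma A.1(iii), the error transfer function multiplied by $(-1)^m$ converges pointwise to $-2\mu e^{-i\omega\lambda T}$.

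Fix a scalar control $u\ne0$ supported in $[0,(1-\lambda)T]$. By dominated convergence, the first component of $(-1)^m(y-y_r)$ converges in $L^2_T$ to
$$-2\mu\,e^{k_0\lambda T/2}\,u(\cdot-\lambda T).$$
The norm of this limit is $2\mu c^{\lambda^3}\|u\|_{L^2_T}$. Choosing $\lambda$ close to $1$ and then $\nu$ large completes the proof. ∎

Lemmas 2.2 and 3.3 match, which gives the main result.

**Theorem 3.4.** *For all $T>0$ and $c>1$,*
$$\gamma(c)=c\,\Phi(1/c).$$
*The supremum that defines $\gamma(c)$ is unchanged if one only allows $\kappa=1$.*

*Proof.* Lemma 2.2 gives $\gamma(c)\le c\,\Phi(1/c)$. The systems of Lemma 3.3 have $\kappa=1$ and $s_r=1$. Taking the supremum over all $1/c$-admissible configurations gives the reverse inequality. ∎

**Remark 1.** The supremum is also unchanged if we require $c_T=c$. Indeed, $\gamma$ is unbounded by Lemma 2.3, so there are systems with $c_T>c$. If we replace $A$ by $\alpha A$ in such a system and let $\alpha$ increase from $1$ to $\infty$, then $c_T$ changes continuously and tends to $1$. Hence some system has $c_T=c$. Scaling its input matrix makes its singular values large without changing $c_T$. We then take its direct sum with a system from Lemma 3.3. Therefore $\gamma(c_T)$ is the pointwise smallest function of $c_T$ that can replace $c_T$ in (1.2).

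We have no closed formula for $\Phi$ on $(0,\frac12)$. The following consequences only involve the elementary function $\varphi$ from (2.6).

**Corollary 3.5.** *We have $\gamma(c)=c$ for $1<c\le2$. For $c>2$,*
$$\frac4{3\sqrt3}\,c\ \le\ c\,\varphi(c^{-1})\ \le\ \gamma(c)\ \le\ c\,\varphi(c^{-1/2})\ <\ c,$$
*and $\gamma(c)\le\frac4{3\sqrt3}c+2\sqrt c$. In particular, $\gamma(c)/c\to\frac4{3\sqrt3}$ as $c\to\infty$, and every system (1.1) satisfies*
$$\|y-y_r\|_{L^2_T}\le2\,c_T\,\varphi(c_T^{-1/2})\,(\tilde\sigma_1+\dots+\tilde\sigma_\kappa)\,\|u\|_{L^2_T}.$$

*Proof.* The function $\varphi$ is nondecreasing, and $\varphi(0)=\max_\omega2\sin^2\omega\cos\omega=\frac4{3\sqrt3}$. The inequality $|\sin(2\omega+\psi)-\sin2\omega|\le2|\sin(\psi/2)|$ gives $\varphi(\delta)\le\varphi(0)+2\delta$. The claims now follow from Theorem 3.4 and Lemma 2.3. ∎

## 4. Examples and numerical values

Two explicit configurations account for the extreme cases. For $c\le2$, we apply Lemma 3.3 to (2.8). The central part of the system consists of $N$ parallel delay lines, and time-limited BT deletes one state from each of them. This reverses the sign of the delayed signal, so the ratio of the error to the norm of the control approaches $2c$ as $N\to\infty$. In particular, the classical bound $2s_r$ can fail however close $c_T$ is to one.

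For large $c$, two truncated states suffice. Take
$$X_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad X_2=\frac1{\sqrt3}\begin{bmatrix}1\\\sqrt2\end{bmatrix},\qquad a=\frac1{\sqrt3}\begin{bmatrix}-\sqrt2\\1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.$$
Since $b\perp X_1$ and $a\perp X_2$, this configuration is admissible for every $\varepsilon$. Its value is $\frac4{3\sqrt3}$, and the resulting systems have $r=n-2$. So even if the truncated singular values are summed with multiplicities, as in the numerical experiment of [14], a factor of at least $\frac2{3\sqrt3}c_T$ is needed.

Table 1 shows the range that Corollary 3.5 leaves for the ratio between the optimal factor and the factor in (1.2).

| $c$ | $\le2$ | $3$ | $10$ | $10^2$ | $10^4$ |
|---|---|---|---|---|---|
| lower bound for $\gamma(c)/c$ | 1 | 0.92 | 0.82 | 0.77 | 0.76 |
| upper bound for $\gamma(c)/c$ | 1 | 0.99 | 0.92 | 0.83 | 0.78 |

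*Table 1: The bounds of Corollary 3.5, rounded outwards.*

## 5. Conclusions

We identified the optimal replacement for the factor $c_T$ in the $L^2_T$-error bound of time-limited BT, over all asymptotically stable minimal systems, with the value of an extremal problem for reflections. The known factor is optimal exactly when $c_T\le2$. Beyond this threshold it can be lowered, but never below $\frac4{3\sqrt3}c_T$. A substantially better bound must therefore use more information than $c_T$ and $s_r$, or restrict the class of systems. We did not find a closed formula for $\gamma(c)$ when $c>2$, and our lower bounds make no statement about systems with a fixed number of inputs and outputs.

## Appendix A. Laguerre chains

We collect the required facts about a classical rational approximation of a delay, see for example [11]. For $\nu>0$, the Laguerre chain of length $m$ is
$$\dot x_i=-\nu x_i+\sqrt{2\nu}\,w_{i-1},\qquad w_i=w_{i-1}-\sqrt{2\nu}\,x_i,\qquad i=1,\dots,m.\tag{A.1}$$
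Each section $w_{i-1}\mapsto w_i$ has the transfer function $\theta(z)=\frac{z-\nu}{z+\nu}$.

In matrix form, (A.1) reads $\dot x=Jx+\beta w_0$ and $w_m=w_0-\beta^\top x$. Here $\beta=\sqrt{2\nu}(1,\dots,1)^\top$, and $J$ is lower triangular with $-\nu$ on the diagonal and $-2\nu$ everywhere below it. The Laguerre functions $\ell_i(t)=(e^{Jt}\beta)_i$ have the Laplace transforms
$$\hat\ell_i(z)=\frac{\sqrt{2\nu}}{z+\nu}\,\theta(z)^{i-1}.$$
From $J+J^\top=-\beta\beta^\top$ we obtain
$$\int_t^\infty e^{J\tau}\beta\beta^\top e^{J^\top\tau}d\tau=e^{Jt}e^{J^\top t}.\tag{A.2}$$
In particular, the $\ell_i$ are orthonormal in $L^2(0,\infty)$.

**Lemma A.1.**

(i) *For $0\le t'<t''$, there is a $\delta>0$ such that $\int_{t''}^\infty\ell_i^2\,dt\le e^{-\delta\nu}$ whenever $2i/\nu\le t'$.*

(ii) *Let $J'$ be a direct sum of chains whose lengths are at most $\nu t'/2$, for a fixed $t'<T$. Then $\|J'\|=O(\nu^2)$ and $e^{J'T}$ is negligible. Hence, for fixed $\alpha\in\mathbb R$, the matrix $J'+\alpha I$ is fast for large $\nu$.*

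(iii) *If $\nu\to\infty$ and $2m/\nu\to L$, then $(-\theta(i\omega))^m\to e^{-i\omega L}$ for every $\omega\in\mathbb R$.*

*Proof.* (i) Let $0<p<1$. On the line $\operatorname{Re}z=-p\nu$ we have $|\theta(z)|\le\frac{1+p}{1-p}$. Plancherel's theorem gives
$$\int_0^\infty e^{2p\nu t}\ell_i^2\,dt\le\frac1{1-p}\Big(\frac{1+p}{1-p}\Big)^{2i-2}\le\Big(\frac{1+p}{1-p}\Big)^{\nu t'}.$$
So the claim holds with $\delta=2pt''-t'\log\frac{1+p}{1-p}$, which is positive for small $p$.

(ii) Each chain satisfies $\|J\|\le2\nu m$. By (A.2), it also satisfies $\|e^{JT}\|^2\le\sum_{i\le m}\int_T^\infty\ell_i^2\,dt$, which is negligible by (i).

(iii) This follows from $-\theta(i\omega)=e^{-2i\arctan(\omega/\nu)}$. ∎
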